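# Deeply-Sparse Representations with Nearly Quadratic Activity at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deep sparse coding model, an $s$-sparse code passes through $L$ dictionaries. Layer-by-layer recovery guarantees ask each dictionary to satisfy the restricted isometry property (RIP) at twice the number of active neurons in its input. We determine how large this requirement forces the number of active neurons to be, for fixed $L\ge2$ and growing $s$. We assume that each dictionary has at least twice as many columns as rows, has bounded normalized spectral norm and has no zero row, and that the hidden layers remain sparse. If activity is counted as the product of the column sparsities, as in Ba's theory, the smallest possible count has order $s^{2^{L-1}}$. If it is counted as the number of neurons that a code can reach, the order is $s^L$. Our main result is that the true number of active neurons can be $s^{2+o(1)}$, for all $s$-sparse codes and in all layers at once. The exponent $2$ is optimal, and is already forced by the first layer. The dictionaries that achieve it are unit-norm tight frames with sparse columns and polynomial dimensions. The constants grow very quickly with $L$, and we make no claim about learning these dictionaries from data.

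## I. Introduction

Multi-layer sparse coding describes a signal as the output of a cascade of dictionaries whose intermediate outputs are all sparse. Papyan, Romano and Elad [2] introduced the convolutional version of the model to interpret the forward pass of a neural network. Later work studied pursuit, uniqueness and stability in it [3]–[5]. Ba [1] connected the model to dictionary-learning theory [6] and bounded the sample complexity of learning all of its layers.

The layer-by-layer guarantees in these works share one requirement: each dictionary must be well conditioned on vectors as sparse as its input. In [1], this is the RIP. To keep the hidden layers sparse, [1] takes dictionaries with sparse columns and bounds the number of active neurons by the product of the column sparsities. These two choices compete. A matrix that satisfies RIP of high order cannot have very sparse columns, so it activates more neurons, which raises the order required of the next matrix. Ba lists the growing difficulty of satisfying RIP among the limitations of the theory.

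Aberdam, Sulam and Elad [4] observed that zeros can also come from cancellation. For generic dense dictionaries, however, each such zero costs the code one degree of freedom, so only special codes benefit. This leaves a basic question. If *every* $s$-sparse code is allowed, and every layer satisfies RIP at twice the activity of its input, how many neurons must be active?

After fixing notation (Section II), we answer this question for dictionaries that are at least twice overcomplete, under the assumptions listed in Section IV. Our contributions are the following.

**The exact limit of the product count.** With the count used in [1], the least possible activity in the last hidden layer has order $s^{2^{L-1}}$. For $s\ge3$, the RIP assumption of the backward-factorization theorem in [1] therefore cannot hold beyond depth $\log_2\log_2d+2$, where $d$ is the dimension of the data.

**The exact limit of models without cancellation.** Counting only the neurons that a code can reach lowers the least possible activity to order $s^L$.

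**A model whose exponent does not depend on depth.** For every $L$ and $\eta>0$, we construct a model in which every $s$-sparse code activates $O_{L,\eta}(s^{2+\eta})$ neurons in every layer. A lower bound of $s^2/4$ shows that the exponent is optimal. This is our main result. We know of no earlier construction under these requirements whose exponent is bounded independently of $L$.

**A tree of mutually uncertain bases.** The construction rests on a tree of orthonormal bases of $\mathbb R^D$ (Section V). No vector is concentrated on $D^{1-\theta}$ coordinates in more than a small fraction of the children of a node. Yet each leaf has a basis that is $\sqrt D$-sparse in all of its ancestors. Families with the first property were built by Indyk [11] and by Fawzi, Hayden and Sen [12], and we follow their strategy. The new ingredient is a tower of finite fields that makes it compatible with the second property.

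Section VI gives concluding remarks. The longer proofs are in the appendix.

## II. Notation

Real matrices and vectors are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\mathbf x\|_0$ for the number of nonzero entries, $|\mathbf A|$ for the entrywise absolute value, and $[n]=\{1,\dots,n\}$. A vector is $k$-sparse if $\|\mathbf x\|_0\le k$. The RIP constant $\delta_k(\mathbf A)$ is the least $\delta$ such that $\big|\|\mathbf{Ax}\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2$ for all $k$-sparse $\mathbf x$.

A *two-basis dictionary* consists, up to the order of its columns, of two orthogonal matrices side by side. It has unit columns and satisfies $\mathbf A\mathbf A^{\mathrm T}=2\mathbf I$. Shannon entropy, in nats, is denoted by $H$.

## III. Shallow Networks and Restricted Isometry

We begin with the price of RIP in a single layer.

**Lemma 1 (One layer).** *Let $\mathbf A\in\mathbb R^{d\times r}$, with $r\ge2d$ and $\delta_{2k}(\mathbf A)<0.1$.*

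*(a) Some column of $\mathbf A$ has at least $7k/11$ nonzero entries.*

*(b) Suppose also that $\|\mathbf A\|^2\le\mu^2r/d$. For every $s\ge1$, some set of at most $s$ columns has nonzero entries in at least $\min\{sk/4,\ d/(7\mu^2)\}$ rows.*

*Proof.* Let row $u$ have $N_u$ nonzero entries and squared norm $\rho_u$. Split it into $\lceil N_u/2k\rceil$ disjointly supported $2k$-sparse pieces. Each piece $\mathbf z$ satisfies $\|\mathbf z\|^4=(\mathbf{Az})_u^2\le1.1\|\mathbf z\|^2$, so $\rho_u\le1.1(N_u/2k+1)$. Put $e_u=\max\{\rho_u/1.1-1,0\}$. Every column has squared norm at least $0.9$, so
$$N_u\ge2ke_u,\qquad\sum_ue_u\ge\tfrac9{11}r-d\ge\tfrac7{22}r .$$
This proves (a).

For (b), note that $e_u\le\mu^2r/d$. Draw $s$ columns uniformly, with replacement. They meet row $u$ with probability
$$1-(1-N_u/r)^s\ge\tfrac12\min\{1,sN_u/r\}\ge\frac{e_u}{2r}\min\{d/\mu^2,\,2sk\}.$$
The expected number of rows met is thus at least $\frac7{44}\min\{d/\mu^2,2sk\}$. ∎

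**Remark 1:** Testing RIP on part of a row is an idea of Chandar [8]; see also [10, Lemma 3.3]. Nelson and Nguyễn [9] prove stronger column bounds for much more overcomplete matrices. Guruswami, Manohar and Mosheiff [10] treat arbitrary constant distortion when $k$ is proportional to $r$.

## IV. Activity of Deeply-Sparse Representations

### A. Three ways to count active neurons

Let $L\ge2$ and $\mathbf A^{(\ell)}\in\mathbb R^{r_{\ell+1}\times r_\ell}$ for $\ell\in[L]$. A code $\mathbf y^{(0)}=\mathbf x$, which is $s$-sparse with $s\le r_1$, generates $\mathbf y^{(\ell)}=\mathbf A^{(\ell)}\mathbf y^{(\ell-1)}$. The observation is $\mathbf y^{(L)}$, of dimension $d=r_{L+1}$. Let $s_{(\ell)}$ be the largest number of nonzero entries in a column of $\mathbf A^{(\ell)}$. Define
$$k^\times_\ell=s\,s_{(1)}\cdots s_{(\ell)},$$
$$k^+_\ell=\max_{\|\mathbf x\|_0\le s}\big\||\mathbf A^{(\ell)}|\cdots|\mathbf A^{(1)}|\,\mathbf x\big\|_0,\qquad k_\ell=\max_{\|\mathbf x\|_0\le s}\big\|\mathbf A^{(\ell)}\cdots\mathbf A^{(1)}\mathbf x\big\|_0 .$$
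We call these the *product count*, the *reachable count* and the *true count*. All three equal $s$ at $\ell=0$, and $k_\ell\le k_\ell^+\le k_\ell^\times$. The product count is the quantity $s_{\mathbf Y^{(\ell)}}$ of [1]. The reachable and true counts agree when the nonzero weights are generic.

Let $k^\bullet$ be any one of the three counts, and let $\mu\ge1$. We use the following assumptions.

- **(C1) Overcomplete Layers:** $r_\ell\ge2r_{\ell+1}$ for $\ell\in[L]$.
- **(C2) Dictionaries Satisfying RIP:** $\delta_{2k^\bullet_{\ell-1}}(\mathbf A^{(\ell)})<0.1$ for $\ell\in[L]$.
- **(C3) Spectral Condition:** For $\ell\in[L]$, $\|\mathbf A^{(\ell)}\|\le\mu\sqrt{r_\ell/r_{\ell+1}}$ and $\mathbf A^{(\ell)}$ has no zero row.
- **(C4) Sparse Hidden Layers:** $k^\bullet_\ell<r_{\ell+1}/(7\mu^2)$ for $\ell\in[L-1]$.

With the product count, C2 is assumption B1 of [1]. Assumption C3 corresponds to B2a and B2b there. Assumption C4 is a mild counterpart of B4, which limits activity to about the sixth root of the dimension. Assumption C1 makes every layer overcomplete by a fixed factor; the simulations in [1] use factors $4$ and $2$.

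### B. Lower bounds, and models without cancellation

**Theorem 2 (Lower bounds on activity).**

*(a) If C1 and C2 hold for the product count, then $k_\ell^\times\ge2(s/2)^{2^\ell}$ for $\ell\le L$.*

*(b) If C1–C4 hold for the reachable count, then $k_\ell^+\ge s(s/4)^\ell$ for $\ell\le L-1$.*

*(c) If C1–C4 hold for the true count, then $k_1\ge s^2/4$.*

*Proof.* (a) Lemma 1(a) gives $s_{(\ell)}\ge k^\times_{\ell-1}/2$. Hence $k^\times_\ell/2\ge(k^\times_{\ell-1}/2)^2$.

(b) Apply Lemma 1(b) to $\mathbf A^{(\ell)}$. There are no zero rows, so each of the chosen columns corresponds to a neuron reachable from some coordinate of the code. One $s$-sparse code therefore reaches all of them. This gives
$$k_\ell^+\ge\min\{sk^+_{\ell-1}/4,\ r_{\ell+1}/(7\mu^2)\},$$
and C4 excludes the second term.

(c) Apply Lemma 1(b) to $\mathbf A^{(1)}$. A generic combination of the chosen columns is nonzero in every row that they meet. Conclude by C4. ∎

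Any $d+1$ columns of $\mathbf A^{(L)}$ are dependent, so C1 and C2 force $2k^\bullet_{L-1}\le d$. For the product count and $s\ge3$, part (a) then gives $L\le\log_2\log_2d+2$.

The first two bounds have the right exponents.

**Theorem 3 (Matching models).** *There is an absolute constant $C_0$ such that, for all $L\ge2$ and $s\ge1$, there are two-basis dictionaries satisfying C1–C4 with $\mu=1$*

*(a) for the product count, with $k_\ell^\times\le(C_0s)^{2^\ell}$ for all $\ell$;*

*(b) for the reachable count, with $k^+_\ell\le s(C_0s)^\ell$ for all $\ell$.*

The proof is in the appendix.

### C. Models with cancellation

Theorem 2(b) might suggest that each layer must multiply the activity by about $s$. Our main result shows that only the first layer has to.

**Theorem 4 (Nearly quadratic activity).** *Let $L\ge2$ and $\eta,\delta\in(0,1)$. There is a constant $C=C(L,\eta,\delta)$ such that, for every $s\ge1$, there are two-basis dictionaries $\mathbf A^{(1)},\dots,\mathbf A^{(L)}$ with $r_1\le Cs^{4+\eta}$ for which, for all $\ell\in[L]$,*
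$$k_\ell\le Cs^{2+\eta},\qquad s_{(\ell)}\le Cs^{2+\eta},\qquad\delta_{2k_{\ell-1}}(\mathbf A^{(\ell)})\le\delta .$$
*If $\delta<0.1$, they satisfy C1–C4 for the true count with $\mu=1$.*

The proof is in the appendix. For fixed $L$, the three theorems determine the least possible value of $\max_{\ell<L}k^\bullet_\ell$ under C1–C4.

| Count | Least possible activity |
|---|---|
| Product | $\Theta_L(s^{2^{L-1}})$ |
| Reachable | $\Theta_L(s^{L})$ |
| True | $s^{2+o(1)}$ |

The models of Theorem 4 keep the usual consequences of RIP. When $\delta_{2k}<\sqrt2-1$, basis pursuit recovers every $k$-sparse vector exactly [7]. For $\delta<0.1$, layer-by-layer basis pursuit therefore recovers every $s$-sparse code and all of its hidden representations.

Moreover, a $2s$-sparse code is a sum of two $s$-sparse codes, so it activates at most $2k_\ell$ neurons in layer $\ell$. As in [1, Theorem 1], the product $\mathbf A^{(L)}\cdots\mathbf A^{(1)}$ changes its squared norm by a factor between $(1-\delta)^L$ and $(1+\delta)^L$.

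**Some limitations of Theorem 4:** The constant in our proof is at least doubly exponential in $L$. The weights are signed and the cancellations are exact. The hidden representations do not follow the random model used to analyze alternating minimization in [1], [6]. The theorem thus shows how far the RIP, spectral and sparsity requirements can be met together. It does not extend the learning guarantee of [1].

## V. Trees of Bases and Restricted Isometries

### A. A tree of uncertain bases

A layer must spread out every sparse vector in order to satisfy RIP, but it must keep the representations of the codes sparse. We reconcile these demands by expressing different parts of a layer in different bases.

**Definition 5 (Uncertain family).** Orthogonal $D\times D$ matrices $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_M$ are *$(k,\epsilon)$-uncertain* if, for all unit vectors $\mathbf y$ and all sets $S_i\subset[D]$ of size at most $k$,
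$$\frac1M\sum_{i=1}^M\big\|(\boldsymbol\Psi_i^{\mathrm T}\mathbf y)_{S_i}\big\|^2\le\epsilon .$$
Taking transposes gives an equivalent condition: for all $k$-sparse $\mathbf x_1,\dots,\mathbf x_M$,
$$\Big\|\sum_i\boldsymbol\Psi_i\mathbf x_i\Big\|^2\le\epsilon M\sum_i\|\mathbf x_i\|^2.\tag{1}$$

**Theorem 6 (Tree of bases).** *Let $L\ge1$ and $\epsilon,\theta\in(0,1)$. There are integers $D_0\ge2$ and $t_0$ such that, whenever $D=D_0^t$ with $t\ge t_0$, the following holds for some even $M\le D^\theta$. On the complete $M$-ary tree of height $L$, one can assign an orthogonal $D\times D$ matrix $\boldsymbol\Psi_w$ to each node, and a second one $\boldsymbol\Phi_w$ to each leaf, so that*

*(i) the matrices $\boldsymbol\Psi$ at the children of any node are $(D^{1-\theta},\epsilon)$-uncertain;*

*(ii) if $w$ is a leaf and $w'$ is $w$ or one of its ancestors, every column of $\boldsymbol\Psi_{w'}^{\mathrm T}\boldsymbol\Phi_w$ is $\sqrt D$-sparse.*

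The proof is in the appendix. The gap between $\sqrt D$ and $D^{1-\theta}$ is the same at every height. It leaves room for nearly $\sqrt D$ nonzero entries in the code, which is the source of the exponent $2$.

### B. From uncertainty to RIP

We turn an uncertain family into a dictionary with the help of a graph that has no small dense subgraph.

**Lemma 7.** *If $n\ge200M^2k$, there is a bipartite multigraph on $n+n$ vertices, formed by $M$ perfect matchings, in which any $j$ vertices with $1\le j\le k$ span fewer than $2j$ edges.*

*Proof.* Choose the matchings independently and uniformly, and fix a set of $j$ vertices. At most $jM$ edges leave its left vertices. Exposed one at a time, each lands in the set with conditional probability at most $j/(n-j)\le2j/n$. The probability that some set of size $j$ fails is therefore at most
$$\binom{2n}{j}\binom{jM}{2j}\Big(\frac{2j}n\Big)^{2j}\le\Big(\frac{2e^3M^2j}{n}\Big)^j\le4^{-j}.$$
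These probabilities sum to less than $1$. ∎

Fix such a graph, and let $c(e)\in[M]$ be the matching that contains the edge $e$. Let $\mathbf O$ be an $M\times M$ orthogonal matrix with $O_{ci}^2\le2/M$, for example the discrete Hartley matrix. Let $\boldsymbol\Psi,\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_M$ be orthogonal $D\times D$ matrices.

We define a matrix $\mathbf B$ whose input has a block $\mathbf x_{v,i}\in\mathbb R^D$ for each vertex $v$ and each $i\in[M]$. Its output has a block for each edge $e=uv$:
$$(\mathbf{Bx})_e=\boldsymbol\Psi^{\mathrm T}(\mathbf z_{u,e}+\mathbf z_{v,e}),\qquad\mathbf z_{v,e}=\sum_{i=1}^MO_{c(e),i}\,\boldsymbol\Psi_i\mathbf x_{v,i}.\tag{2}$$
Placing a flat orthogonal matrix on the edges at each vertex is the pattern of the Steiner frames of Fickus, Mixon and Tremain [13].

**Lemma 8.** *The matrix $\mathbf B$ is a two-basis dictionary with $MD$-sparse columns. If $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_M$ are $(k,\epsilon)$-uncertain, then $\delta_k(\mathbf B)\le5\sqrt\epsilon$.*

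*Proof.* For each $v$, the map from $\mathbf x_v=(\mathbf x_{v,i})_i$ to $(\mathbf z_{v,e})_{e\ni v}$ is orthogonal. Each edge has one left and one right endpoint, so the columns on each side form an orthogonal matrix. Each column meets only $M$ output blocks. It also follows that
$$\|\mathbf{Bx}\|^2-\|\mathbf x\|^2=2\sum_{e=uv}\langle\mathbf z_{u,e},\mathbf z_{v,e}\rangle .$$

Let $\mathbf x$ be $k$-sparse. Only edges between vertices with $\mathbf x_v\ne0$ contribute, and there are at most $k$ such vertices. By Lemma 7, every nonempty subgraph on them has a vertex of degree at most $3$. Removing such vertices in turn orients the contributing edges with out-degree at most $3$.

By (1), $\|\mathbf z_{v,e}\|^2\le2\epsilon\|\mathbf x_v\|^2$. The squared norms at the tails of the edges therefore sum to at most $6\epsilon\|\mathbf x\|^2$. Those at the heads sum to at most $\|\mathbf x\|^2$. Cauchy–Schwarz gives $\delta_k(\mathbf B)\le2\sqrt{6\epsilon}\le5\sqrt\epsilon$. ∎

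## VI. Discussion

We have determined the exponent of the activity that layer-by-layer RIP requires under C1–C4. The product count of [1] roughly squares at each layer. Tracking supports exactly reduces this to multiplication by about $s$, and no model without cancellation does better. With cancellation, any fixed number of layers can share the exponent of the first one.

Three questions remain open. We do not know whether $s^{2+o(1)}$ can be replaced by $O_L(s^2)$. We have not determined how the activity must depend on $L$ when $s$ is fixed. Finally, we do not know whether models with nearly quadratic activity can be learned efficiently.

## VII. Appendix

### A. Proof of Theorem 3

We use the classical random two-basis dictionary [17]. Let $\mathbf Q$ be a uniformly random orthogonal matrix of order $C_0k$. For fixed unit vectors,
$$\mathbb P\big[|\langle\mathbf x,\mathbf{Qy}\rangle|\ge0.04\big]\le2e^{-0.0008C_0k}.$$
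The $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2k$ can be chosen to have at most $(9eC_0/2)^{2k}$ points in total. For a large absolute integer $C_0$, a union bound over pairs of net points gives a $\mathbf Q$ whose $2k\times2k$ submatrices all have norm at most $0.08$. Then $\mathbf G_k=[\mathbf I,\mathbf Q]$ has $\delta_{2k}(\mathbf G_k)\le0.08$.

Each layer below is block diagonal, with copies of one $\mathbf G_k$ on consecutive coordinates. Take $d$ to be a large common multiple of all the block heights, so that the dimensions match and C4 holds.

(a) Put $\bar k_0=s$ and $\bar k_\ell=C_0\bar k_{\ell-1}^2$. Use $\mathbf G_{\bar k_{\ell-1}}$ in layer $\ell$. Then $k^\times_\ell\le\bar k_\ell\le(C_0s)^{2^\ell}$.

(b) Put $h_\ell=(C_0s)^\ell$. Use $\mathbf G_{sh_{\ell-1}}$, of size $h_\ell\times2h_\ell$, in layer $\ell$. Since $h_{\ell-1}$ divides $2h_\ell$, each output block of a layer lies in one input block of the next. A coordinate of the code thus reaches only one output block of layer $\ell$, and $k_\ell^+\le sh_\ell$. ∎

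### B. Proof of Theorem 4

Put $\epsilon=\delta^2/25$. Choose $\theta>0$ so small that $\beta=\frac12-(L+1)\theta$ is positive and
$$\frac{2+(L+2)\theta}{\beta}\le4+\eta .$$
This also gives $(1+\theta)/\beta\le2+\eta$. Apply Theorem 6 with the least $t\ge t_0$ for which $D^\beta\ge2s$. Then $D\le C's^{1/\beta}$, where $C'$ does not depend on $s$. Put $k=\lfloor D^{1-\theta}\rfloor$. Since $M\le D^\theta$,
$$2sM^L\sqrt D\le D^{1-\theta}.\tag{3}$$

**The layers.** Let $n_\ell=200M^2k\,(M/2)^\ell$. Leaves have height $0$. Give each node of height $\ell$ a set of $2n_\ell$ *slots*. The vector $\mathbf y^{(\ell)}$ has one block in $\mathbb R^D$ for each slot of each node of height $\ell$.

For $\ell<L$, Lemma 7 provides a graph with $2n_\ell$ vertices and $Mn_\ell=2n_{\ell+1}$ edges. For each node $w$ of height $\ell+1$, identify the vertices with the slots of each child, and the edges with the slots of $w$. Apply (2) with $\boldsymbol\Psi=\boldsymbol\Psi_w$ and with the matrices of the children as $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_M$. Let $\mathbf B^{(\ell+1)}$ be the direct sum of these maps over $w$. By Lemma 8, it is a two-basis dictionary with $\delta_k\le\delta$.

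Let $\mathbf W$ be the block-diagonal orthogonal matrix that acts by $\boldsymbol\Psi_w^{\mathrm T}\boldsymbol\Phi_w$ on each slot of each leaf $w$. Set $\mathbf A^{(1)}=\mathbf B^{(1)}\mathbf W$, and $\mathbf A^{(\ell)}=\mathbf B^{(\ell)}$ for $\ell\ge2$. Because $\mathbf W$ acts within slots, $\mathbf A^{(1)}$ is also a two-basis dictionary with $MD$-sparse columns.

**Activity.** A column of $\mathbf W$ equals $\boldsymbol\Psi_w^{\mathrm T}\mathbf h$ on one slot of a leaf $w$, and vanishes elsewhere. Here $\mathbf h$ is a column of $\boldsymbol\Phi_w$.

Suppose that a vector is supported on at most $N$ slots of a node $w'$, and is a multiple of $\boldsymbol\Psi_{w'}^{\mathrm T}\mathbf h$ on each. By (2), its image is supported on at most $MN$ slots of the parent $w''$, and is a multiple of $\boldsymbol\Psi_{w''}^{\mathrm T}\mathbf h$ on each.

By induction and Theorem 6(ii), the columns of $\mathbf A^{(\ell)}\cdots\mathbf A^{(1)}$ are $M^\ell\sqrt D$-sparse. Hence $k_\ell\le sM^\ell\sqrt D$, and (3) gives $2k_\ell\le k$.

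**RIP and dimensions.** The last inequality proves the RIP claim for $\ell\ge2$. For $\ell=1$, the orthogonal matrix $\mathbf W$ maps $2s$-sparse vectors to $2s\sqrt D$-sparse vectors, which are $k$-sparse by (3). Finally,
$$k_\ell\le D,\qquad s_{(\ell)}\le D^{1+\theta},\qquad r_1=2M^Ln_0D\le400D^{2+(L+2)\theta}.$$
The choice of $\theta$ gives the stated bounds. Assumption C4 holds because $r_{\ell+1}\ge400D$. ∎

### C. Proof of Theorem 6

**Intuition behind the proof:** Our bases diagonalize commuting groups of signed translations, as in [14]. Two such bases are sparse in each other when their groups share a large subgroup. The group at a node will be invariant under $\mathrm{SL}_2$ of a subfield. All choices below that node are made within this subfield, which preserves a large shared subgroup and gives (ii).

For (i), we alternate unbiased measurements with hashing, following [11], [12]. The hashing estimate is a variant of the leftover hash lemma [15]. One hash seed serves many blocks, as for block sources [16].

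#### 1) Parameters

Put $\gamma=\epsilon\theta/2$. Choose an even $m\ge6/\gamma$, and $R$ with $(7/8)^R\le\gamma/3$. Let
$$K_0\subset K_1\subset\dots\subset K_{LR}=\mathbb K$$
be finite fields of characteristic $2$, each a quadratic extension of the previous one, with $|K_0|>m$.

Let $E$ be a $\mathbb K$-vector space of dimension $2\cdot8^RN$, with a nondegenerate alternating form $[\cdot,\cdot]$. Put $D_0=|E|$. Take $N$ so large that
$$2R\le\tfrac\gamma3\ln D_0,\qquad m^R<D_0^\theta.\tag{4}$$

Let $b=\mathrm{tr}_{\mathbb K/\mathbb F_2}[\cdot,\cdot]$. The form $\mathrm{tr}_{\mathbb K/K_j}[\cdot,\cdot]$ is nondegenerate, alternating and $K_j$-bilinear. A vector is orthogonal to a $K_j$-subspace under this form exactly when it is orthogonal to it under $b$.

#### 2) Signed translations

For $v=(x,x')\in E\times E$, define an orthogonal operator on $\mathbb R^E$ by
$$(T_vf)(z)=(-1)^{b(x',z)}f(z+x).$$
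Put $Q(v)=b(x,x')$ and $\omega(v,v')=Q(v+v')+Q(v)+Q(v')$. Direct calculation gives
$$T_vT_{v'}=\pm T_{v+v'},\qquad T_v^2=(-1)^{Q(v)},\qquad T_vT_{v'}=(-1)^{\omega(v,v')}T_{v'}T_v,$$
and $\mathrm{tr}\,T_v=0$ for $v\ne0$.

Call an additive subgroup $I\subset E\times E$ *singular* if $Q$ vanishes on it. The $T_v$ with $v\in I$ are then commuting symmetric involutions. Taking products over a basis of $I$ gives a representation $\tilde T_v=\pm T_v$ of $I$. The joint eigenprojections are
$$P_\chi=\frac1{|I|}\sum_{v\in I}\chi(v)\tilde T_v,$$
indexed by the characters of $I$. Each has rank $D_0/|I|$. The eigenspaces of a subgroup of $I$ are obtained by grouping characters according to their restrictions.

Suppose that $I,I'$ are singular and that no nonzero element of $I'$ is $\omega$-orthogonal to $I$. Let $P,P'$ be eigenprojections of $I,I'$. For nonzero $v\in I'$, the operator $T_v$ anticommutes with an operator from $I$, so $PT_vP=0$. Hence $PP'P=P/|I'|$, and
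$$\|PP'\|=|I'|^{-1/2}.\tag{5}$$

*Measuring* $I$ on a unit vector $\mathbf y$ means drawing $\chi$ with probability $\|P_\chi\mathbf y\|^2$. The *conditional vector* is $P_\chi\mathbf y/\|P_\chi\mathbf y\|$. We allow $\mathbf y$ to lie in a tensor product of $\mathbb R^E$ with another Euclidean space, on which the operators act trivially. Measuring a singular direct sum $I\oplus I'$ amounts to measuring $I$ and then measuring $I'$ on the conditional vector. The same holds for groups acting on different tensor factors.

A matrix $g\in\mathrm{SL}_2(\mathbb K)$ acts on $(x,x')$ as on a column with two entries. It preserves $[x,x']$, and hence $Q$ and $\omega$. For $a\in\mathbb K^2$, write $a\otimes x=(a_1x,a_2x)$. Then $g(a\otimes x)=(ga)\otimes x$, and
$$\omega(a\otimes x,\,a'\otimes x')=b\big(\det(a,a')\,x,\;x'\big).\tag{6}$$

A *pair of level $j$* is a pair $(g,U)$ in which $g\in\mathrm{SL}_2(\mathbb K)$ and $U$ is a $K_j$-subspace of $E$ with $b(U,U)=0$. Its group $I(g,U)=g(U\times U)$ is singular. The identity on which the construction rests is
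$$I(gg',U)=I(g,U)\qquad\text{for all }g'\in\mathrm{SL}_2(K_j).\tag{7}$$

#### 3) Refining a pair

Let $(g,U)$ have level $j\ge1$. Suppose that $D_0/|U|^2=q^2$, where $q$ is a positive integer power of $|\mathbb K|^8$. Write $K=K_{j-1}$, $K'=K_j$ and $\kappa=|K|$. Note that
$$m<\kappa,\qquad\kappa^2\le q^{1/8}.\tag{8}$$
We fix three families of objects, depending only on the pair and its level.

First, choose a $K'$-complement of $U$ in $U^\perp$. It is nondegenerate and has $q^2$ elements. Take a symplectic basis $(e_p,f_p)_p$ of it over $K'$, and distinct $\tau_1,\dots,\tau_m\in K'$. Put $V_i=\mathrm{span}_{K'}\{e_p+\tau_if_p\}_p$. Then $|V_i|=q$ and $b(V_i,V_i)=0$. For $i\ne i'$, the form $b$ pairs $V_i$ and $V_{i'}$ nondegenerately.

Second, write $K'=K(\xi)$ and $\bar z=z^\kappa$. The norm $z\mapsto z\bar z$ maps $K'\setminus\{0\}$ onto $K\setminus\{0\}$, so we can choose nonzero $\lambda_1,\dots,\lambda_m\in K'$ with distinct norms. Put
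$$g_i=c_i\begin{pmatrix}\lambda_i&\lambda_i\xi\\1&\bar\xi\end{pmatrix},$$
with $c_i\in K'$ chosen to make the determinant $1$. This is possible because every element of $K'$ is a square. For nonzero $a\in K^2$, we have $g_ia=c_i(\lambda_iz,\bar z)$ with $z=a_1+a_2\xi\neq0$. The ratio of these two coordinates has the same norm as $\lambda_i$. Therefore
$$\det(g_ia,\,g_{i'}a')\in K'\setminus\{0\}\qquad(i\ne i';\ \ a,a'\in K^2\setminus\{0\}).\tag{9}$$

Third, list the $K$-subspaces of $V_i$ of size $u=q^{1/8}$ as $B_{i,\sigma}$, $\sigma\in[\Omega]$, each appearing equally often. We use one integer $\Omega$ for all pairs and levels. This is possible because there are only finitely many of them.

The *refinement with seed $(i,\sigma)$* is the pair $(gg_i,\,U\oplus B_{i,\sigma})$, of level $j-1$. It replaces $q$ by $q^{7/8}$. By (7), its group is $I(g,U)\oplus J_{i,\sigma}$, where
$$J_{i,\sigma}=gg_i(B_{i,\sigma}\times B_{i,\sigma})\ \subset\ X_i=gg_i(V_i\times V_i).$$
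The group $X_i$ is singular and does not depend on $\sigma$.

**Lemma 9.** *For every unit vector $\mathbf y$, the entropy of the outcome of measuring $J_{i,\sigma}$, averaged over uniform independent $i$ and $\sigma$, is at least $(1-2/m)\ln q^{1/4}-2$.*

*Proof.* Let $a$ run over representatives of the $\kappa+1$ lines of $K^2$. Put $X_{i,a}=gg_i(a\otimes V_i)$, a subgroup of $X_i$ of size $q$. Set $\nu=q^{-1/4}$. Call an eigenprojection $P$ of some $X_{i,a}$ *heavy* if $\|P\mathbf y\|^2>\nu$.

*Heavy outcomes are rare.* For each $i$ there are at most $(\kappa+1)q^{1/4}$ heavy projections, and they commute. Let $\Pi_i$ project onto the sum of their ranges. By (5), (6) and (9), heavy projections belonging to different $i,i'$ satisfy $\|PP'\|=q^{-1/2}$.

By commutativity, $\Pi_i$ is a sum of mutually orthogonal projections, one dominated by each heavy projection. The norm of a block matrix is at most the root sum of squares of the norms of its blocks. Thus
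$$\|\Pi_i\Pi_{i'}\|\le(\kappa+1)q^{-1/4}\qquad(i\ne i').$$
The operator $\sum_i\Pi_i$ has the same norm as the block matrix $[\Pi_i\Pi_{i'}]_{i,i'}$. By (8), this norm is at most $1+(m-1)(\kappa+1)q^{-1/4}\le2$. So the numbers $\pi_i=1-\|\Pi_i\mathbf y\|^2$ have average at least $1-2/m$.

*The other outcomes hash well.* Fix $i$, and let $p$ be the distribution of the outcome of $X_i$. Obtain $p'$ from $p$ by setting to zero the outcomes whose eigenspaces lie in the range of $\Pi_i$. The total mass of $p'$ is $\pi_i$. Its marginal on the characters of each $X_{i,a}$ is bounded by $\nu$, and hence so is $p'$ itself.

For $v\in X_i$, put $F(v)=\sum_\chi p'(\chi)\chi(v)$. Parseval's identity gives
$$\sum_{v\in X_i}F(v)^2\le q^2\nu,\qquad\sum_{v\in X_{i,a}}F(v)^2\le q\nu .$$
Let $v=gg_i(x,x')$ be a nonzero element of $X_i$. If $x,x'$ are dependent over $K$, then $v$ lies in some $X_{i,a}$, and
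$$\mathbb P_\sigma[v\in J_{i,\sigma}]=\frac{u-1}{q-1}\le\frac uq .$$
Otherwise,
$$\mathbb P_\sigma[v\in J_{i,\sigma}]=\frac{(u-1)(u-\kappa)}{(q-1)(q-\kappa)}\le\frac{u^2}{q^2}.$$
Let $\zeta=\sum_{0\ne v\in J_{i,\sigma}}F(v)^2$. Using (8), we obtain
$$\mathbb E_\sigma\zeta\le u^2\nu+(\kappa+1)u\nu\le2 .$$

The marginal of $p'$ on the characters of $J=J_{i,\sigma}$ has sum of squares $(\pi_i^2+\zeta)/|J|$. Entropy is concave, and the entropy of a distribution is at least minus the logarithm of its sum of squares. For $\pi_i>0$, the outcome of $J$ therefore has entropy at least
$$\pi_i\ln|J|-\pi_i\ln(1+\zeta/\pi_i^2)\ \ge\ \pi_i\ln|J|-\sqrt\zeta .$$
The last step uses $\ln(1+x^2)\le x$ for $x\ge0$. The resulting bound is trivial if $\pi_i=0$. Averaging, with $|J|=q^{1/4}$, proves the lemma. ∎

#### 4) The tree

Identify $\mathbb R^D$ with $(\mathbb R^E)^{\otimes t}$. A node $w$ of height $\ell$ carries one pair $(g_w^\alpha,U_w^\alpha)$ for each factor $\alpha\in[t]$. These pairs have level $\ell R$ and satisfy $|U_w^\alpha|^2=D_0$. At the root, take the identity matrix and any such subspace.

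To form a child of $w$, start from the pairs $(g_w^\alpha,\{0\})$ of level $\ell R$ and perform $R$ rounds. In each round, choose $i_1,\dots,i_t\in[m]$ and a single $\sigma\in[\Omega]$. Refine the pair in factor $\alpha$ with seed $(i_\alpha,\sigma)$. In round $\rho=0,\dots,R-1$, the value of $q$ is
$$q_\rho=|\mathbb K|^{7^\rho8^{R-\rho}N},$$
so every refinement is allowed. After the last round, extend each subspace to a $K_{(\ell-1)R}$-subspace of size $\sqrt{D_0}$ on which $b$ vanishes.

There is one child for each sequence of seeds, so $M=(m^t\Omega)^R$. This number is even. By (4), it is at most $D^\theta$ for all large $t$.

Let $\boldsymbol\Psi_w$ be the tensor product, over $\alpha$, of orthonormal eigenbases of the groups $I(g_w^\alpha,U_w^\alpha)$. For a leaf, define $\boldsymbol\Phi_w$ in the same way from the groups $g_w^\alpha(E\times\{0\})$. All of these groups are singular and have size $D_0$, so their eigenspaces are lines.

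#### 5) Proof of (ii)

Let $w$ be a leaf, and let $w'$ be $w$ or an ancestor of $w$, of height $\ell$. Fix a factor and omit its index. By construction, $g_w=g_{w'}g'$ with $g'\in\mathrm{SL}_2(K_{\ell R})$. By (7),
$$I(g_{w'},U_{w'})=g_w(U_{w'}\times U_{w'}).$$
This group and $g_w(E\times\{0\})$ both contain $g_w(U_{w'}\times\{0\})$, whose eigenspaces have dimension $\sqrt{D_0}$. Each of the two bases is a union of bases of these eigenspaces. A vector of one basis therefore has at most $\sqrt{D_0}$ nonzero coordinates in the other. Taking the product over the $t$ factors proves (ii).

#### 6) Proof of (i)

Fix a node that is not a leaf, and a unit vector $\mathbf y$. Choose a child by drawing all of its seeds uniformly and independently. Measure the groups $J$ added in each factor, round by round. Entropies below are computed for fixed seeds and then averaged.

Consider round $\rho$. Condition on the seeds and outcomes of the earlier rounds. The conditional vector and the current pairs do not depend on the new seeds.

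Let $Z_\alpha$ be the outcome of measuring $X_{i_\alpha}$ in factor $\alpha$. The outcome $Z'_\alpha$ of its subgroup $J_{i_\alpha,\sigma}$ is a function of $Z_\alpha$. Hence
$$H(Z'_1,\dots,Z'_t)\ge\sum_{\alpha=1}^tH(Z'_\alpha\mid Z_1,\dots,Z_{\alpha-1}).$$
The law of $Z_1,\dots,Z_{\alpha-1}$, and the vector conditional on these outcomes, do not depend on $(i_\alpha,\sigma)$. This is why one $\sigma$ can serve all the factors. Lemma 9 thus applies to each term, and the round contributes average entropy at least
$$t\big[(1-2/m)\ln q_\rho^{1/4}-2\big].$$
The $Z_\alpha$ enter only this estimate. The next round conditions on the $Z'_\alpha$ alone.

We have $\ln q_\rho^{1/4}=\frac18(7/8)^\rho\ln D_0$. By the chain rule, the $R$ rounds together have average entropy at least
$$t\big[(1-2/m)(1-(7/8)^R)\ln D_0-2R\big]\ \ge\ (1-\gamma)\ln D ,$$
by (4) and the choices of $m$ and $R$. The basis of the child refines all of these measurements. So if $H_w$ is the entropy of the squared entries of $\boldsymbol\Psi_w^{\mathrm T}\mathbf y$, the average of $H_w$ over the children $w$ is at least $(1-\gamma)\ln D$.

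Suppose that $\boldsymbol\Psi_w^{\mathrm T}\mathbf y$ has squared norm $\varphi_w$ on a set of at most $D^{1-\theta}$ coordinates. Conditioning on membership in that set gives
$$H_w\le\ln2+\varphi_w(1-\theta)\ln D+(1-\varphi_w)\ln D .$$
Averaging over the children, and using $\gamma\ln D\ge\ln2$, we find
$$\frac1M\sum_w\varphi_w\le\frac{\gamma\ln D+\ln2}{\theta\ln D}\le\frac{2\gamma}\theta=\epsilon .$$
This proves (i) and completes the proof. ∎
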